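# The Douglas–Rachford algorithm on its singular manifold: invariant curves and chaos

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe the Douglas–Rachford iteration for the unit sphere and a line at distance $h\in(0,1)$ from its centre, in dimension at least three, on the hyperplane from which it does not converge. There it locally preserves a weighted volume, it is chaotic for an open set of $h$ containing every irrational, and its two-cycles are stable exactly when $h\ne 1/2$. It follows that for a ray through the centre, with endpoint at distance $h\in(0,1)\setminus\{1/2\}$ from it, the iteration fails from an open set of initial points, already in the plane.

## 1 Introduction

Since the work of Borwein and Sims [9], the sphere and the line have been the test case for the non-convex Douglas–Rachford method. When the line cuts the sphere twice, they proved local convergence and conjectured convergence from every point off one hyperplane, the *singular manifold*. After partial progress in [1], Benoist [7] proved the conjecture. Two irregularities recorded in [9] are left over: the behaviour on the singular manifold, and the failures seen when the line is shortened to a ray.

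We ask whether an iteration that converges everywhere else *conserves* something on the singular manifold. It does. Inside the sphere it is, up to a mirror symmetry, a half-size copy of the method of alternating reflections, and it preserves a weighted area. This leads to an alternative for almost every orbit (Theorem 1), a complete stability classification of the two-cycles (Theorem 4), and chaos for all irrational heights (Theorem 6). The same map acts near the endpoint of a ray, where it produces an open set of failures (Theorem 5).

### 1.1 Preliminaries

Let $S$ be the unit sphere of $\mathbb R^N$ and let $a,b$ be orthonormal. Throughout,
$$0<h<1,\qquad s:=\sqrt{1-h^2},\qquad c:=hb,\qquad L:=c+\mathbb Ra .$$
For a closed set $A$ let $P_A$ be the closest point projection and $R_A:=2P_A-I$ the reflection. The Douglas–Rachford operator is
$$T_{S,A}:=\tfrac12(I+R_AR_S)=I-P_S+P_AR_S .$$
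We leave it undefined at the origin. The singular manifold is $\Sigma:=a^\perp$. On it $P_LR_S=c$, so $T_{S,L}$ coincides there with
$$F(x):=x-\frac{x}{\rho}+c,\qquad \rho:=\|x\|. \tag{1.1}$$

Write $x=ze+yb$, where $z\ge0$ and $e$ is a unit vector orthogonal to $b$. Then $F$ replaces $e$ by $-e$ when $\rho<1$, keeps it otherwise, and acts on the remaining coordinates by
$$G(z,y):=\Big(\Big|1-\frac1\rho\Big|\,z,\ \ h+\Big(1-\frac1\rho\Big)y\Big). \tag{1.2}$$
The point $p:=(s/2,h/2)$ is fixed by $G$, and gives the two-cycles
$$x_\pm:=\tfrac12(hb\pm se)$$
of $F$. There are no others, since the unit vectors $P_Sx$ along a two-cycle must sum to $2c$. By *stable* we always mean stable in the sense of Lyapunov.

The closest earlier work is that of Aragón Artacho, Borwein and Tam [2, Section 4.1]. They found this two-cycle for a circle together with a ray or a point, and observed numerically that nearby orbits trace out limit cycles. Its stability was not determined. Attracting cycles for ellipses are explored in [8]. Bauschke and Noll [6] designed a pair of sets for which an orbit has a continuum of cluster points. Bauschke, Dao and Lindstrom [5] showed that, for a hyperplane and a doubleton, cycling is decided by the rationality of one parameter.

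**Remark 1** (No chaos when $N=2$). In the plane $\Sigma$ is the axis $\mathbb Rb$, on which the scheme is
$$y\mapsto y+h-\operatorname{sgn}y. \tag{1.3}$$
Every orbit that avoids $0$ enters $(h-1,h+1)$, and from then on is an orbit of the rotation $y\mapsto y+h+1 \pmod 2$. The chaos suggested in [9, Section 6] is discussed there by giving the map several values at the origin. We shall see that for $N\ge3$ chaos occurs among orbits that stay away from the origin. $\Diamond$

## 2 A conserved volume

In this section $N\geq3$ and $F$ acts on $\Sigma$. Let $B$ be the open ball of $\Sigma$ with centre $c$ and radius $1$. Let $\mu$ be the measure on $\Sigma$ with density $z^{2-N}$.

**Proposition 1.** *Every orbit that avoids the origin enters $B$ and stays there. On $B\setminus(S\cup\{0\})$ the map $F$ is injective, and $\mu(F(\Omega))=\mu(\Omega)$ for every Borel subset $\Omega$.*

*Proof.* We have $\|F(x)-c\|=|\rho-1|$. So $\rho$ drops by at least $1-h$ while $\rho\ge2$, and $F(x)\in B$ when $0<\rho<2$. The latter holds on $B\setminus\{0\}$.

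For a unit vector $u$ and $0<r<1$, the preimages of $c+ru$ are $(1+r)u$ and $-(1-r)u$. These are at distance $2$ from each other, so at most one lies in $B$.

Finally, $F'(x)$ has the radial eigenvalue $1$ and the eigenvalue $1-1/\rho$ with multiplicity $N-2$, while $F$ multiplies $z$ by $|1-1/\rho|$. $\square$

**Theorem 1.** *Let $N\ge3$. For almost every $x_0\in B$, either $x_0$ is a cluster point of its own orbit, or the distance $z_n$ from $x_n$ to the axis $\mathbb Rb$ tends to zero. The second alternative holds on a set of positive measure.*

*Proof.* We use the classical wandering set argument. Since $F$ is a local diffeomorphism off $S\cup\{0\}$, we may discard the null set of points whose orbits meet $S\cup\{0\}$.

Suppose no point of a Borel set $\Omega\subset B$ ever returns to $\Omega$. By injectivity the sets $F^n(\Omega)$ are disjoint. Hence, for $\varepsilon>0$,
$$\sum_n\mu\{x_0\in\Omega: z_n>\varepsilon\}\le\mu(B\cap\{z>\varepsilon\})<\infty .$$
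By the Borel–Cantelli lemma, $z_n\to0$ almost everywhere on $\Omega$. The points that are not cluster points of their orbits are covered by countably many such sets, one for each member of a countable base. This proves the alternative.

If $r$ is small and $u$ is nearly orthogonal to $b$, both preimages of $c+ru$ lie outside $B$. So $B$ contains a non-empty open set to which no orbit in $B$ returns. $\square$

**Remark 2** (Averaging undone). For $0<\rho<1$, formula (1.2) reads
$$G(x)=\tfrac12R_LR_S(2x),$$
where now $S$ and $L=\{y=h\}$ are the circle and line in the $(z,y)$-plane. Thus the averaged scheme in three dimensions contains the unaveraged, or Peaceman–Rachford, scheme in two. The point $p$ corresponds to the feasible point $(s,h)$. $\Diamond$

## 3 Stability of the two-cycle when $h\neq1/2,\ 1/\sqrt2$

Near $p$ introduce the coordinates
$$\xi:=2z/s-1,\qquad t:=h-sy/z .$$
Then $z/\rho=s(1-2ht+t^2)^{-1/2}$. By (1.2), the image $(z',y')$ satisfies $z+z'=z/\rho$ and $y/z+y'/z'=h/z'$. Put $w_{2n}:=\xi_n$ and $w_{2n+1}:=t_n$. The scheme becomes
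$$w_{k-1}+w_{k+1}=f_k(w_k), \tag{3.1}$$
where $f_k$ depends only on the parity of $k$:
$$f_0(w)=\frac{2hw}{1+w},\qquad f_1(w)=\frac{2}{\sqrt{1-2hw+w^2}}-2=2\sum_{n\ge1}P_n(h)w^n .$$
Here the $P_n$ are the Legendre polynomials.

Each step $(w_{k-1},w_k)\mapsto(w_k,w_{k+1})$ preserves area and orientation, and two steps make up $G$. With $\omega:=\arccos h$, the eigenvalues of $G'(p)$ are $e^{\pm2i\omega}$. They are cube roots of unity when $h=1/2$ and fourth roots when $h=1/\sqrt2$. For the other heights we use the following known results.

**Theorem 2.** *Let $\Phi$ be a real-analytic area-preserving map of the plane, defined near a fixed point with eigenvalues $\lambda,\bar\lambda$ on the unit circle.*

(i) (Moser; see [13, §§32–34] and [3, Appendix 8].) *Suppose $\lambda^3\ne1\ne\lambda^4$, and $\Phi(\zeta)=\lambda\zeta e^{i\nu|\zeta|^2}+O(|\zeta|^4)$ with $\nu\neq0$ in some real-analytic local coordinate $\zeta\in\mathbb C$. Then the point is stable. Each neighbourhood of it contains a set of positive area made of invariant closed curves, on each of which $\Phi$ is conjugate to an irrational rotation.*

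(ii) (Rüssmann [12]; see also [11].) *If $|\lambda^n-1|\ge n^{-K}$ for some $K$ and all $n\ge2$, then the point is stable.*

The coordinate in (i) need not preserve area, since the vanishing of $\nu$ does not depend on the coordinate.

**Proposition 2.** *If $h\ne1/2,\ 1/\sqrt2$, then in a suitable real-analytic coordinate*
$$G(\zeta)=\zeta e^{2i(\omega+\nu|\zeta|^2)}+O(|\zeta|^4),\qquad \nu=-\,hs\,\frac{1-3h^2}{1-4h^2}.$$

*Proof.* The quadratic coefficient of $f_k$ is $\alpha+(-1)^k\beta$, where
$$\alpha=\tfrac12(3h+1)(h-1),\qquad\beta=\tfrac12(1-3h)(1+h).$$
The two cubic coefficients have mean $\frac12(5h^3-h)$.

We solve (3.1), up to $O(|\zeta|^4)$, in the form
$$w_k=U(\zeta_k)+(-1)^kV(\zeta_k),\qquad \zeta_{k+1}=\zeta_ke^{i(\omega+\nu|\zeta_k|^2)},$$
where $U=\zeta+\bar\zeta+U_2+U_3$ and $V=V_2+V_3$ are real polynomials in $\zeta,\bar\zeta$, and subscripts give degrees.

Separate the terms with and without the factor $(-1)^k$. To find the coefficient of $\zeta^m\bar\zeta^n$, we divide by $2\cos(m-n)\omega-2h$ for $U$, and by $-2\cos(m-n)\omega-2h$ for $V$. Under our hypothesis the only zero divisors in degrees two and three are those for $U$ with $|m-n|=1$. In degree two we get
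$$U_2=-\frac{3h+1}{2}|\zeta|^2+\frac{3h+1}{4(2h+1)}(\zeta^2+\bar\zeta^2),\qquad V_2=\frac{3h-1}{2}|\zeta|^2+\frac{3h-1}{4(2h-1)}(\zeta^2+\bar\zeta^2).$$

The equation with zero divisor determines $\nu$. It says that $-2s\nu$ is the coefficient of $\zeta^2\bar\zeta$ in
$$2(\zeta+\bar\zeta)(\alpha U_2+\beta V_2)+\tfrac12(5h^3-h)(\zeta+\bar\zeta)^3 .$$
That coefficient is $\chi(h)-\chi(-h)+\frac32(5h^3-h)$, where
$$\chi(h):=\frac{(3h+1)^2(1-h)(4h+1)}{4(2h+1)}=\frac{1+7h+5h^2-43h^3-42h^4+72h^5}{4(1-4h^2)} .$$
Therefore
$$-2s\nu=\frac{2h(1-h^2)(1-3h^2)}{1-4h^2}.$$
The map $\zeta_0\mapsto(w_0,w_1)$ has invertible linear part and supplies the required coordinate. $\square$

**Corollary 1.** *If $h\ne1/2,\ 1/\sqrt2$, then $p$ is stable.*

*Proof.* For $h^2\ne1/3$ apply Theorem 2(i). For $h^2=1/3$ the eigenvalue $\lambda$ is algebraic. It is not a root of unity, because $\lambda+\bar\lambda=-2/3$ is not an algebraic integer. Baker's theorem [4, Theorem 3.1] then gives $|\lambda^n-1|\ge n^{-K}$ for some $K$ and all $n\geq2$, and Theorem 2(ii) applies. $\square$

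## 4 The resonant cases $h=1/2$ and $h=1/\sqrt2$

These two heights behave in opposite ways. Both are decided by the following criterion.

**Theorem 3** (Simó [14]). *Let $\Phi\neq I$ be real-analytic and area-preserving near $0\in\mathbb R^2$, with $\Phi(0)=0$ and $\Phi'(0)=I$. Writing $(X',Y')=\Phi(X,Y)$, define $W$ by $W(0)=0$ and*
$$X'-X=\partial_2W(X',Y),\qquad Y'-Y=-\partial_1W(X',Y). \tag{4.1}$$
*Then $0$ is stable if and only if $W$ has a strict local extremum there.*

We extract information about $W$ from symmetric solutions of (3.1). Note that if $w_{j-1}=w_{j+1}$, then $w_{j-k}=w_{j+k}$ for all $k$.

**Proposition 3.** *If $h=1/2$, then $p$ is unstable.*

*Proof.* Take $\Phi=G^3$. Here $f_0(w)=w-w^2+\cdots$ and $f_1(w)=w-w^2/4+\cdots$. The solution with $w_0=r$ and $w_{-1}=w_1$ has, up to $O(r^3)$,
$$w_1=\frac r2-\frac{r^2}2,\qquad w_2=-\frac r2-\frac{9r^2}{16},\qquad w_3=-r-\frac{5r^2}{16},\qquad w_4=-\frac r2 .$$
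The map $\Phi$ sends $(w_{-2},w_{-1})$ to $(w_4,w_5)$, and $w_4-w_{-2}=9r^2/16+O(r^3)$. So $W$ begins with a non-zero cubic form and has no extremum. $\square$

**Proposition 4.** *If $h=1/\sqrt2$, then $p$ is stable.*

*Proof.* Take $\Phi=G^4$. For $j\in\{0,1\}$, consider the solution with $w_{j-1}=w_{j+1}=u$. Then
$$w_{j+2}=E(u):=f_{j+1}(u)-f_j^{-1}(2u),\qquad w_{j+3}=\psi(u):=f_j(E(u))-u,$$
$$w_{j+4}=f_j^{-1}(2\psi(u))+E(\psi(u))-E(u)=-u/h+O(u^2).$$
Two applications of the mean value theorem to $f_j$ give
$$\Delta_j:=w_{j+5}-w_{j+3}=f_j(w_{j+4})-2\psi(u)=(1+O(u))\big(\psi(\psi(u))-u\big).$$
For any $\psi(u)=-u+\sum_{n\ge2}k_nu^n$, the last factor is $-2(k_2^2+k_3)u^3+O(u^4)$. When $k_2^2+k_3=0$, it is $-2(3k_2k_4-2k_3^2+k_5)u^5+O(u^6)$.

At the present height,
$$f_1(u)=2hu+\tfrac12u^2-\tfrac h2u^3-\tfrac{13}{16}u^4-\tfrac{17h}{16}u^5+O(u^6).$$
For $j=0$ we have $f_0^{-1}(2u)=u/(h-u)$, and so
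$$E(u)=-\tfrac32u^2-\tfrac{9h}2u^3-\tfrac{77}{16}u^4-\tfrac{145h}{16}u^5+O(u^6),$$
$$\psi(u)=-u-3hu^2-\tfrac92u^3-\tfrac{113h}{8}u^4-\tfrac{361}{16}u^5+O(u^6).$$
For $j=1$ we have $f_1^{-1}(2u)=2hu-hu^2+2hu^3+O(u^4)$, whence $\psi(u)=-u-u^2+O(u^4)$. Thus
$$\Delta_0=-u^5+O(u^6),\qquad\Delta_1=-2u^3+O(u^4).$$

Eight steps of (3.1) move the point $(w_{j-4},w_{j-3})=(w_{j+4},w_{j+3})$ by $(0,\Delta_j)$. These steps make up $\Phi$ when $j=0$, and a conjugate of $\Phi$ by one step when $j=1$.

Conjugation by a map preserving area, orientation and the origin changes neither the order of the displacement along a curve nor the leading term of $\det(x,\Phi(x)-x)$. We therefore have regular analytic curves $x(u)$ through $0$ with the following properties.

- On a curve $\Gamma_0$, and on $G(\Gamma_0)$, we have $\Phi(x)-x=O(u^5)$ and $\det(x,\Phi(x)-x)=u^6/h+O(u^7)$.
- On a curve $\Gamma_1$ we have $\Phi(x)-x=O(u^3)$ and $\det(x,\Phi(x)-x)=2u^4/h+O(u^5)$.

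By (4.1), this determinant agrees to leading order with $-\langle x,\nabla W(x)\rangle$, and hence with $-u\frac{d}{du}W(x(u))$. So on the first two curves $\nabla W=O(u^5)$ and $W=-u^6/(6h)+O(u^7)$. On the third, $W=-u^4/(2h)+O(u^5)$.

The curves $\Gamma_0$ and $G(\Gamma_0)$ are transversal, because $G'(p)$ has no real eigenvalue. In analytic coordinates $X,Y$ having them as axes, the Taylor series of $W$ gives
$$-W=(K_1+o(1))X^6+(K_2+o(1))Y^6+(K_3+o(1))X^2Y^2+O(|X^5Y|+|XY^5|),$$
with $K_1,K_2>0$. The behaviour on $\Gamma_1$ forces $K_3>0$. Since $|X^5Y|\le|X|(X^6+X^2Y^2)$, and likewise for $|XY^5|$, the function $W$ has a strict maximum at $0$. $\square$

Collecting the cases, we obtain:

**Theorem 4.** *For $0<h<1$, the fixed point $p$ of $G$ is stable if and only if $h\ne1/2$. If $h^2\notin\{\frac14,\frac13,\frac12\}$, then every neighbourhood of $p$ contains a set of positive area made of invariant closed curves carrying irrational rotations.*

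The same stability classification therefore holds for the two-cycles of $T_{S,L}$ within $\Sigma$ when $N\geq3$. By Remark 2, it also holds for the feasible points of $R_LR_S$ in the plane. For $h\neq1/2$, orbits starting near a two-cycle stay away from the axis, so the first alternative of Theorem 1 has positive measure too.

## 5 Behaviour when the line is replaced by a ray

For a line, all of this happens on a null set. For a convex set with a sufficiently sharp corner inside the sphere, it happens on an open set.

**Theorem 5.** *Let $N\geq2$, $0<h<1$ and $h\ne1/2$. Let $A\subset\mathbb R^N$ be closed and convex, with $c=hb\in A$. Suppose that, for some unit vector $e\perp b$, both vectors $hb\pm3se$ are interior to the normal cone of $A$ at $c$.*

*Then there is a non-empty open set of initial points for which the iterates $x_n$ of $T_{S,A}$ are bounded, do not converge, and satisfy*
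$$\inf_n\operatorname{dist}(P_Sx_n,A)>0 .$$
*If also $h^2\notin\{\frac13,\frac12\}$, then for a set of initial points of positive Lebesgue measure the cluster set of $(x_n)$ is a pair of disjoint closed curves.*

*Proof.* We have $R_Sx_\pm-c=\frac12(hb\pm3se)$. Hence $P_AR_S=c$, and so $T_{S,A}=F$, on neighbourhoods of $x_+$ and $x_-$ in $\mathbb R^N$.

A point near $x_+$ has the form $ze'+yb$, with $e'$ near $e$ and $(z,y)$ near $p$. By (1.2) and Theorem 4, if it is close enough to $x_+$ then its $F$-orbit alternates between the two neighbourhoods forever. That orbit is therefore its $T_{S,A}$-orbit.

The points $P_Sx_\pm=c\pm se$ are not in $A$, because $\langle \pm se,\,hb\pm3se\rangle>0$. Taking the neighbourhoods small gives the first assertion.

If $(z,y)$ lies on one of the curves of Theorem 4, then both its even and its odd iterates are dense in that curve. This gives the second assertion. $\square$

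**Example 1** (Rays, segments and triangles). For the ray $\{\lambda b:\lambda\le h\}$ the normal cone at $c$ is the half-space $\langle\cdot,b\rangle\ge0$. So the theorem applies for every $h\in(0,1)\setminus\{1/2\}$, although $-b$ is feasible. It applies equally to the segment $[-2b,hb]$, and in the plane to any sufficiently thin triangle around that segment with a vertex at $c$.

The curves account for those observed numerically in [2]. They do not attract open sets, because the map preserves area near them. The ray displayed in [9, Remark 2] happens to have $h=1/2$, the one value at which the two-cycle is unstable. $\Diamond$

## 6 Chaos when $h$ is irrational

We now return to $\Sigma$. The map $F$ collapses the sphere to the point $c$ on the axis, and it spreads the neighbourhood of the origin out along the whole boundary of $B$. For irrational $h$, the rotation (1.3) links these two singularities, and we shall build a horseshoe from that link. That a singularity of an area-preserving map can generate symbolic dynamics is familiar from, for instance, Devaney [10].

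The difficulty is to keep orbits close to the axis during the journey, without any Diophantine hypothesis on $h$. Near the axis, each step multiplies $z$ by about $|1-1/|y||$. Direct integration gives
$$\frac12\int_{h-1}^{h+1}\log\Big|1-\frac1{|y|}\Big|\,dy=-\kappa,\qquad \kappa:=\frac{(1+h)\log(1+h)+(1-h)\log(1-h)}2>0 . \tag{6.1}$$
Fix an irrational $h$ and put $\gamma:=\kappa/8$. Below, $K$ denotes positive constants depending only on $h$.

**Proposition 5.** *There is a sequence of pairs $(M,\eta)$, with $M\to\infty$ and $0\ne\eta\to0$, such that the orbit of $v_1:=h+\eta$ under (1.3) reaches $v_M=0$ and, for $1\le j<M$,*

(a) $\big||v_j|-1\big|\ge|\eta|$;

(b) $|v_j|\ge|\eta|/3$;

(c) $|v_j|\ge K^{-1}\max\{|\eta|^{1/8}e^{-\gamma j},\,e^{-\gamma M}\}$.

*Proof.* Write $[v]:=\operatorname{dist}(v,2\mathbb Z)$, $\tau:=h+1$ and $\delta_n:=[1+n\tau]>0$. Suppose $M$ minimizes $\delta_n$ over an initial range $1\le n\le q$. Choose $\eta$ with $|\eta|=\delta_M$ and $1+M\tau+\eta\in2\mathbb Z$.

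The $v_j$ lie in $(h-1,h+1)$, and
$$v_j\equiv1+j\tau+\eta\equiv-(M-j)\tau\pmod 2 .$$
Thus $v_M=0$. For $j<M$ we have $|v_j|\ge[v_j]=[(M-j)\tau]>0$ and $||v_j|-1|=[v_j-1]=\delta_{M-j}$. This gives (a). It remains to choose $q$.

Suppose first that $\delta_n\ge K^{-1}e^{-\gamma n}$ for some $K$ and all $n$. Let $q$ run through the denominators of the convergents of $\tau/2$. The points $n\tau$, $1\le n\le q$, lie modulo $2$ within $2/q$ of the respective points of a full grid of spacing $2/q$. So $|\eta|\le3/q$. Also $[\ell\tau]\ge1/q$ for $1\le\ell<q$. Hence $[v_j]\ge|\eta|/3$, which gives (b). Then $\delta_j\le[v_j]+|\eta|\le4[v_j]$ gives (c).

Otherwise, let $q$ run through the infinitely many integers with $\delta_q<e^{-\gamma q}$. Then $|\eta|<e^{-\gamma M}$. Write $M\tau+\eta=P$, an odd integer. If $\ell P/M\in2\mathbb Z$ for some $1\le\ell<M$, then $\delta_{M-\ell}\le(M-\ell)|\eta|/M<\delta_M$, which is impossible. So, for large $M$,
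$$[\ell\tau]\ge\frac1M-|\eta|\ge\frac1{2M}\qquad(1\le\ell<M).$$
This implies both (b) and (c).

In either case $\delta_M\to0$, so $M\to\infty$. $\square$

From now on $(M,\eta)$ is sufficiently far along this sequence, and $o(\cdot)$ refers to the limit along it. The next estimate rests on the fact that every close approach to $0$, except the first, is paid for by a close approach to $\pm1$.

**Proposition 6.** *Let $1\le n<M$, and suppose $|r_j-|v_j||\le|\eta|/6$ for $1\le j\le n$. Then*
$$\prod_{j=1}^n\Big|1-\frac1{r_j}\Big|\le\frac{Ke^{-\kappa n/2}}{d_n},\qquad d_n:=\min_{j\le n}|v_j| .$$

*Proof.* By (a) and (b), $r_j\neq1$ and $r_j\ge|v_j|/2$. For $0<\varepsilon<1$ put
$$\varphi(r):=\log\max\{|r-1|,11\varepsilon\}-\log\max\{r,\varepsilon\},$$
so that
$$\log\Big|1-\frac1r\Big|=\varphi(r)+\log^+\frac\varepsilon r-\log^+\frac{11\varepsilon}{|r-1|}. \tag{6.2}$$
By (6.1), we may fix $\varepsilon$ so that $\varphi(|y|)$ has mean at most $-3\kappa/4$ on $(h-1,h+1)$. Birkhoff averages of a Riemann integrable function under an irrational rotation converge uniformly. Since $\varphi$ is also Lipschitz and $\eta$ is small,
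$$\sum_{j\le n}\varphi(r_j)\le-\kappa n/2+K. \tag{6.3}$$

Fix $t>0$, and let $j_0<\dots<j_m$ be the indices with $r_j<t$, if there are any. At these indices $|v_j|<2t$, so $t>d_n/2$, and $|\eta|<6t$ by (b). For $i=j_l-j_0$ with $l\geq1$, we have
$$v_i-1\equiv v_{j_l}-v_{j_0}+\eta\pmod2 .$$
Hence $||v_i|-1|<10t$ and $|r_i-1|<11t$. This proves
$$\#\{j\le n:r_j<t\}\le\mathbf 1_{\{t>d_n/2\}}+\#\{i\le n:|r_i-1|<11t\}.$$
Integrating against $dt/t$ over $(0,\varepsilon)$ gives
$$\sum_{j\le n}\log^+\frac\varepsilon{r_j}\le\log\frac2{d_n}+\sum_{j\le n}\log^+\frac{11\varepsilon}{|r_j-1|}.$$
Combine this with (6.2) and (6.3). $\square$

Use polar coordinates $(z,y)=\rho(\sin\theta,\cos\theta)$, and define
$$I:=\Big\{\rho:\Big|\frac h2(\rho-1)-\eta\Big|\le\frac{|\eta|}{10}\Big\},\qquad J:=\Big[\frac h2-\frac h{100},\ \frac h2+\frac h{100}\Big].$$
Let $Q$ be the rectangle $\{\rho\in I,\ \cos\theta\in J\}$. Its *ends* are the two sides on which $\rho$ is constant.

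**Proposition 7.** *The map $G^{M+1}$ is defined and continuous on $Q$. Uniformly for $x\in Q$,*
$$\|G^{M+1}x-c\|=1+o(1).$$
*Moreover, $\|G^{M+1}x\|=1-h+o(1)$ on one end of $Q$, and $\|G^{M+1}x\|=1+h+o(1)$ on the other.*

*Proof.* Let $x_0\in Q$ and $x_n=(z_n,y_n)=G^nx_0$. Then $0<z_1\le K|\eta|$ and $y_1=h+(\rho_0-1)\cos\theta_0$. The quantity $y_1-h$ differs from $h(\rho_0-1)/2$ by at most $0.022|\eta|$. Hence $|y_1-v_1|\le|\eta|/8$ on $Q$, and $\pm(y_1-v_1)\ge0.078|\eta|$ on its two ends.

We show by induction that
$$|(y_n-v_n)-(y_1-v_1)|\le|\eta|^{5/4}\qquad(1\le n\le M), \tag{6.4}$$
$$\big|\rho_n-|v_n|\big|\le|\eta|/6\qquad(1\le n<M). \tag{6.5}$$
Suppose $n<M$, that (6.4) holds up to $n$, and that (6.5) holds up to $n-1$. Then $|y_n-v_n|\le|\eta|/7$. So $y_n$ has the sign of $v_n$, and $|y_n|\ge|v_n|/2$. Proposition 6 and (c) give
$$z_n\le K|\eta|^{7/8}e^{-3\kappa n/8},\qquad \frac{z_n}{|y_n|}\le K|\eta|^{3/4}e^{-\kappa n/4}.$$
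Thus $0\le\rho_n-|y_n|\le z_n^2/(2|y_n|)\le K|\eta|^{3/2}$, which proves (6.5) for $n$. Also
$$|(y_{n+1}-v_{n+1})-(y_n-v_n)|=1-\frac{|y_n|}{\rho_n}\le\frac{z_n^2}{2y_n^2}\le K|\eta|^{3/2}e^{-\kappa n/2}.$$
Summing these bounds proves (6.4) for $n+1$, and completes the induction.

By (6.5), (a) and (b), no $\rho_n$ with $1\le n<M$ equals $0$ or $1$. So $z_M>0$, and $G^{M+1}$ is defined and continuous on $Q$. Proposition 6 and the second bound in (c) give
$$z_M\le K|\eta|e^{-3\kappa M/8}=o(|\eta|).$$
By (6.4), $|y_M|\le|\eta|/7$ on $Q$, and $\pm y_M\ge|\eta|/20$ on the two ends. Therefore $\rho_M=o(1)$ on $Q$, and $\cos\theta_M=\pm1+o(1)$ on the ends. The assertions now follow from
$$x_{M+1}=\big((1-\rho_M)\sin\theta_M,\ h-(1-\rho_M)\cos\theta_M\big).\qquad\square$$

**Theorem 6.** *There is an open set $H\subset(0,1)$, containing every irrational in $(0,1)$, with the following property. For $h\in H$ and $N\ge3$, there are an integer $n\geq1$ and a compact set $\Lambda\subset\Sigma$ such that:*

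(i) *$T_{S,L}^n(\Lambda)\subset\Lambda$, and the orbits starting in $\Lambda$ are bounded away from the origin;*

(ii) *a continuous map from $\Lambda$ onto $\{0,1\}^{\mathbb N}$ semi-conjugates $T^n_{S,L}$ to the shift;*

(iii) *every periodic sequence is the image of a periodic point.*

*In particular, $T_{S,L}$ has infinitely many periodic orbits, and has positive topological entropy on a compact invariant set that avoids the origin.*

*Proof.* Let $h$ be irrational. Take two pairs $(M_i,\eta_i)$, $i=0,1$, far along the sequence, with $|\eta_1|<|\eta_0|/2$. Their intervals $I_i$ and rectangles $Q_i$ are disjoint. Put $G_i:=G^{M_i+1}|_{Q_i}$. We claim:

1. On one end of $Q_i$ the norm $\|G_ix\|$ lies strictly below $I_0\cup I_1$, and on the other strictly above.
2. If $\|G_ix\|\in I_0\cup I_1$, then $\cos\theta(G_ix)$ is interior to $J$.

The first claim is contained in Proposition 7. The second follows from it as well, because $\|x\|=1+o(1)$ and $\|x-c\|=1+o(1)$ imply $\cos\theta(x)=h/2+o(1)$.

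By compactness, these two properties and the avoidance of the origin persist when $h$ is varied slightly and the rectangles are kept fixed. Let $H$ be the union of the resulting neighbourhoods.

The rest is the standard covering argument (compare [15]). Given a word $(i_k)$ indexed by $k\in\mathbb Z/m\mathbb Z$, we seek points $x^k\in Q_{i_k}$ solving
$$\|G_{i_k}x^k\|-\|x^{k+1}\|=0,\qquad \cos\theta(x^{k+1})-P_J\big(\cos\theta(G_{i_k}x^k)\big)=0 .$$
The unknowns $\rho(x^k)$ and $\cos\theta(x^k)$ range over a box. The first expression has opposite signs on the two faces belonging to $\rho(x^k)$. The second has weakly opposite signs on those belonging to $\cos\theta(x^{k+1})$. By the Poincaré–Miranda theorem there is a solution. Property 2 then shows that the projection $P_J$ is inactive, so $G_{i_k}x^k=x^{k+1}$ for every $k$.

Now let $n:=M_0+M_1+2$, and put
$$\Lambda_0:=G_0^{-1}(Q_1),\qquad\Lambda_1:=G_1^{-1}(Q_0).$$
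These are disjoint compact sets on which $G^n$ is continuous. The points whose $G^n$-orbits stay in $\Lambda_0\cup\Lambda_1$ form a compact set $\Lambda'$, and their itineraries depend continuously on them.

Words made of the blocks $01$ and $10$ show that every periodic itinerary belongs to a periodic point. By compactness, every itinerary occurs. Finally, choose a unit vector $e\perp a,b$ and take
$$\Lambda:=\{\pm ze+yb:(z,y)\in\Lambda'\}.$$
On the compact invariant set $\bigcup_{j<n}T_{S,L}^j(\Lambda)$, the entropy is at least $(\log2)/n$. $\square$

## 7 Some final remarks

Together with Benoist's theorem, these results show that for $N\geq3$ and irrational $h\in(0,1)$ one operator displays three kinds of behaviour. It converges off $\Sigma$. Within $\Sigma$ it has stable islands, and it also has a horseshoe.

**Remark 3** (Other affine subspaces). Let $L=c+L_0$, where $L_0\perp b$ is a linear subspace of codimension at least two. Then $T_{S,L}$ is again given by (1.1) on $L_0^\perp$. Theorems 1, 4 and 6 carry over with $L_0^\perp$ in place of $\Sigma$. Taking $L_0=\{0\}$ shows that, for $h\in H$, the iteration for a circle and the single point $c$ is chaotic in the plane. $\Diamond$

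Two questions about the ray remain open. We have not decided whether an open set of initial points fails when $h=1/2$. Nor have we proved that the iteration for the ray is chaotic, because the orbits of Section 6 visit points where $P_AR_S$ is not the endpoint.

On the singular manifold, the heights not covered by Theorem 6 form a nowhere dense set of rationals. Our argument needs orbits of (1.3) that start arbitrarily near $h$, but not at $h$, and end at $0$. For rational $h$ there are none. We nevertheless expect the conclusion to survive.

**Conjecture 1.** *Theorem 6 holds with $H=(0,1)$.*
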